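# INCREMENTAL AND TOTAL OPTIMIZATION WITH SEVERAL CONSTRAINTS: THE EXACT RATE OF WITHDRAWAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E(q)=\int_X e(x,q(x))\mu(dx)$ and $C(q)=\int_X c(x,q(x))\mu(dx)$, where $\mu$ is a nonatomic Borel regular measure and $e$ and $c$ are Borel functions with values in $\mathbb R$ and $\mathbb R^k$. Each component of $C$ is subject to an equality or inequality constraint whose budget changes in stages. Stone proved that, for $k=1$, increasing $c(x,\cdot)$ and interior budgets, optimizing each increment of effort gives an optimal total. He also showed that this fails for $k=2$. Here each stage may withdraw a limited amount of earlier effort. An explicit rate $\kappa\in[0,\infty]$, independent of $e$, is found such that allowing withdrawal at this rate makes every incrementally optimal sequence totally optimal. This holds for every $k$, without concavity, monotonicity or interiority. No smaller rate suffices for all $e$, provided that $\mu$ is $\sigma$-finite, the budget can be met in the relative interior of the range of $C$, and the direction of the budget change can be met by adding effort. Under the same provisos, no withdrawal is needed for any $e$ if and only if the cost increments have a series-parallel structure on each set of constraints that can bind together.

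## 1. Introduction

The subject of this paper is the stage-by-stage maximization of a separable functional under finitely many separable constraints. We determine the rate at which earlier decisions must be open to revision if every stage is to be optimal.

The problem comes from search theory. If a stationary target has probability density $f$ and effort is applied with density $q$, the exponential law gives the detection probability

$$\int_X f(x)\,[1-\exp(-q(x))]\,dx. \tag{1.1}$$

Koopman [12] observed that an optimal allocation followed by an optimal addition to it is optimal for the combined amount of effort. Stone extended this to general detection laws in [14]. In [15, Theorem 3.1] he proved it for any Borel effectiveness density and one increasing cost density, at budgets interior to the range of the cost. He showed by examples that the theorem can fail for a nonmonotone cost and for two linear constraints, and he left open whether strict concavity would restore it.

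The related results for several constraints concern linear or convex problems in finitely many variables. Federgruen and Groenevelt [7] justified greedy allocation over polymatroids. Bein, Brucker and Tamir [1] showed that the acyclic two-terminal networks on which greedy augmentation always yields minimum cost flows are the series-parallel ones. Cominetti, Dose and Scarsini [3] gave classes of congestion games whose equilibrium loads increase with demand. Chen, Wang and Yu [2], in characterizing immunity to the strong Braess paradox, linked nonnegativity of the basic points of an affine space to series-parallel matroids. On the quantitative side, the displacement of the solution of a linear program under a change of right-hand side is bounded in terms of basis matrices; see Cook et al. [4] and, for sharp constants, Li [13].

Our main result, Theorem 3.1, extends Stone's theorem to any number of constraints and arbitrary Borel densities $e$ and $c$. It gives an allowance for withdrawn effort under which incremental optimality implies total optimality. It also shows that errors made at successive stages at worst add. The allowance is zero in Stone's case, so his theorem follows without the interior hypothesis. The allowance can also be positive or infinite (Examples 3.3 and 3.4).

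Theorem 4.2 shows that, under the provisos in the abstract, the rate of the allowance is best possible for each individual cost density. For nonnegative linear costs given by finitely many nonzero vectors, Theorem 4.3 shows that it is best possible even within the model (1.1). In particular, strict concavity of $e(x,\cdot)$ does not restore Stone's conclusion. Theorem 5.2 identifies, under the same provisos, the problems in which that conclusion holds for every $e$ with no withdrawal.

Several ideas are borrowed. The exchange in Theorem 3.1 is related to the parallelogram property of Dziewulski and Quah [6]. Its proof uses quadratic regularization along a parameter path, as in [3], and a sign-preserving decomposition of the difference of two optima, as in [4] and [8]. The work closest to §5 is [1] and [2]. No priority is claimed for the finite case of Lemma 5.1, or for series-parallel tests in finite convex models. What is added here is the exact rate, whether zero or not, for nonconcave effectiveness and nonlinear costs whose increments may have infinitely many directions.

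## 2. Preliminary definitions and assumptions

As in [15], $X$ is a Borel subset of a complete separable metric space and $\mu$ is a nonatomic Borel regular measure on $X$. Each $Y(x)$ is a subset of the extended real line, and $\Omega=\{(x,y):y\in Y(x)\}$ is Borel. The functions $e:\Omega\to\mathbb R$ and $c:\Omega\to\mathbb R^k$ are Borel.

An *allocation* is a measurable function $q$ with $q(x)\in Y(x)$. Relations between allocations are understood almost everywhere (a.e.). Let $\Phi$ be the set of allocations for which both integrands in

$$E(q)=\int_X e(x,q(x))\,\mu(dx),\qquad C(q)=\int_X c(x,q(x))\,\mu(dx)$$

are integrable. Let $Z$ be the range of $C$ over all allocations with integrable cost. We assume $Z\neq\emptyset$ and write $\operatorname{ri}Z$ for its relative interior.

We use the following form of Lyapunov's theorem [5].

**(L)** *If $g$ is an integrable vector function and $\theta_1,\dots,\theta_m$ are nonnegative measurable functions with sum $1$, there is a measurable partition $B_1,\dots,B_m$ of $X$ with $\int_{B_i}g\,d\mu=\int\theta_ig\,d\mu$ for each $i$. If $g_1,\dots,g_m$ are integrable, the vectors $\sum_i\int_{B_i}g_i\,d\mu$, taken over all measurable partitions, form a compact convex set.*

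In particular, $Z$ is convex. We also use the fact that the mean of an integrable vector function under a probability measure lies in the convex hull of its values on any set of full measure.

Fix a set $I\subset\{1,\dots,k\}$ of equality constraints. Write $z\preceq b$ if $z_j=b_j$ for $j\in I$ and $z_j\le b_j$ for $j\notin I$. For a budget $b\in\mathbb R^k$, let

$$V(b)=\sup\{E(q):q\in\Phi,\ C(q)\preceq b\}.$$

An allocation attaining this supremum is *optimal for $b$*. The optimality and strong optimality of [15] correspond to $I=\{1,\dots,k\}$ and $I=\emptyset$.

A budget $b$ is *regular* if $z\preceq b$ for some $z\in\operatorname{ri}Z$. The sets $J=\{j:z_j=b_j\}$ arising from such $z$ are said to be *binding at $b$*. If $b$ is not regular, every $J\supset I$ is declared binding at $b$. A subscript $J$ denotes restriction to the coordinates in $J$.

Withdrawal is measured by a real Borel function $\rho(x,y,y')\ge0$, defined for $y,y'\in Y(x)$, which vanishes when $y\le y'$. Put

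$$R(q,p)=\int_X\rho(x,q(x),p(x))\,\mu(dx).$$

If the effort levels are finite and $\rho=(y-y')^+$, this is the effort removed in passing from $q$ to $p$. If $\rho$ is the indicator of $y'<y$, then $R(q,p)=0$ means $p\ge q$.

A *move at $x$* is a pair $(c(x,y')-c(x,y),\rho(x,y,y'))$ with $y,y'\in Y(x)$. The set of $x$ having a move in a given open subset of $\mathbb R^{k+1}$ is analytic, hence measurable. Let $M$ consist of the points $(a,\pi)\in\mathbb R^{k+1}$ such that this set has positive measure for every neighborhood of $(a,\pi)$. Since $\mathbb R^{k+1}$ has a countable base,

$$\text{for a.e. }x,\text{ every move at }x\text{ belongs to }M. \tag{2.1}$$

## 3. Incremental optimization with an allowance

Let $b_1,b_2,\dots$ be a finite or infinite sequence of budgets, and let $A_2,A_3,\dots\in[0,\infty]$ be *allowances*. Given $q_1,q_2,\dots\in\Phi$, put

$$F_1=\{q\in\Phi:C(q)\preceq b_1\},\qquad F_i=\{q\in\Phi:C(q)\preceq b_i,\ R(q_{i-1},q)\le A_i\}\quad(i\ge2).$$

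The sequence $(q_i)$ is *incrementally optimal* if each $q_i$ maximizes $E$ on $F_i$. It is *totally optimal* if each $q_i$ is optimal for $b_i$. The phrase *without withdrawal* refers to the case where $\rho$ is the indicator of $y'<y$ and all $A_i=0$.

For $d\in\mathbb R^k$, define

$$\kappa_J(d)=\sup\Big\{\sum_iw_i\pi_i:\ (a^i,\pi_i)\in M,\ w_i>0,\ \sum_iw_ia^i_J=d_J,\ \text{the }a^i_J\text{ linearly independent}\Big\}, \tag{3.1}$$

with $\sup\emptyset=0$. Then put

$$\kappa(b,d)=\max\{\kappa_J(d):J\text{ binding at }b\},\qquad A(b,b')=\int_0^1\kappa\big(b+s(b'-b),\,b'-b\big)\,ds. \tag{3.2}$$

The regular budgets form a convex set, and so do the regular budgets at which a given $J$ is binding. Hence the integrand is a step function. Note that $\kappa$ is positively homogeneous in $d$ and does not depend on $e$.

**THEOREM 3.1.** *Let $q,p\in\Phi$ satisfy $C(q)\preceq b$ and $C(p)\preceq b'$. Then there are $\hat q,\hat p\in\Phi$ such that*

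$$C(\hat q)\preceq b,\qquad C(\hat p)\preceq b',\qquad R(q,\hat p)\le A(b,b'),\qquad E(\hat q)+E(\hat p)\ge E(q)+E(p). \tag{3.3}$$

*Consequently, if $A_i\ge A(b_{i-1},b_i)$ for $i\ge2$, every incrementally optimal sequence is totally optimal. With the same allowances, if $q_i\in F_i$ and $E(q_i)\ge\sup_{F_i}E-\varepsilon_i$ for each $i$, then*

$$V(b_i)-E(q_i)\le\varepsilon_1+\dots+\varepsilon_i. \tag{3.4}$$

*Proof.* We may assume that $A=A(b,b')$ is finite. Put $d=b'-b$, $b(s)=b+sd$, $z=C(q)$, and

$$v=c(\cdot,p)-c(\cdot,q),\qquad\gamma=e(\cdot,p)-e(\cdot,q),\qquad\pi=\rho(\cdot,q,p),\qquad\psi=|v|+|\gamma|.$$

We shall alter $q$ only where $\psi>0$, and all integrals written without a differential are $\mu$-integrals over that set. The measurable functions $\theta$ with values in $[0,1]$ form a weakly compact convex set $\Theta\subset L^2(\psi\mu)$. By (L), $z+\int\theta v\in Z$ for $\theta\in\Theta$.

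Fix a positive integer $n$ and let $\pi_n=\min(\pi,n\psi)$. If $b(s^0)$ is regular for some $s^0\in[0,1]$, fix such an $s^0$ and a point $z^0\in\operatorname{ri}Z$ with $z^0\preceq b(s^0)$, both independent of $n$, and let $\eta=1/n$. Otherwise let $\eta=0$, $s^0=0$, $z^0=z$. For $0\le s\le1$ define

$$P(s)=\Big\{\theta\in\Theta:\ z+\int\theta v+\eta z^0\preceq b(s)+\eta b(s^0)\Big\}. \tag{3.5}$$

This set contains the constant function $s$. For $\theta\in P(s)$, let $J(\theta,s)$ be the set of coordinates in which equality holds in (3.5). Dividing by $1+\eta$ shows that

$$J(\theta,s)\text{ is binding at }b(\varphi(s)),\qquad\text{where }\varphi(s)=\frac{s+\eta s^0}{1+\eta}. \tag{3.6}$$

Indeed, if $\eta>0$, the left side of the relation in (3.5) becomes a point of $\operatorname{ri}Z$. If $\eta=0$, every $J\supset I$ is binding.

For $\varepsilon>0$ and $\lambda\in\mathbb R$, the functional

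$$G(\theta)=\int(\gamma\theta-\lambda\pi_n\theta-\varepsilon\psi\theta^2)$$

is strictly concave and weakly upper semicontinuous. Let $\theta_s$ be its unique maximizer on $P(s)$, and put $g(s,\lambda)=G(\theta_s)$ and $m(s,\lambda)=\int\pi_n\theta_s$.

*Step 1. If $s<s'$ and $J(\theta_s,s)=J(\theta_{s'},s')=J$, then*

$$m(s',\lambda)-m(s,\lambda)\le(s'-s)\kappa_J(d). \tag{3.7}$$

Put $\delta=\theta_{s'}-\theta_s$, $S=\{\delta\ne0\}$ and $w=\delta v_J$, so that $\int w=(s'-s)d_J$. We may assume $\mu(S)>0$. We claim that

$$\int\sigma w\ne0\quad\text{whenever }\sigma\in\Theta\text{ is not a.e. zero on }S. \tag{3.8}$$

Otherwise, for small $t\in(0,1)$, we have $\theta_s+t\sigma\delta\in P(s)$ and $\theta_{s'}-t\sigma\delta\in P(s')$, because the constraints outside $J$ are slack. These replacements raise $G(\theta_s)+G(\theta_{s'})$ by $2\varepsilon\int t\sigma(1-t\sigma)\delta^2\psi>0$, which is impossible.

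By (3.8), $w\ne0$ a.e. on $S$. Let $L_0=\mathbb R^J$. Given a nonzero subspace $L_i$, put $S_i=\{x\in S:w(x)\in L_i\}$. The integrals $\int\sigma w$, with $\sigma\in\Theta$ nonzero and vanishing off $S_i$, form a convex subset of $L_i$ that omits $0$. Hence there is a nonzero $u_i\in L_i$ with $u_i\cdot w\ge0$ a.e. on $S_i$. Put $L_{i+1}=L_i\cap u_i^\perp$ and continue until the subspace is zero.

After a null set is removed from $S$, the first nonzero number among $u_0\cdot w(x),u_1\cdot w(x),\dots$ is positive for every $x\in S$. Thus no nontrivial nonnegative combination of the vectors $w(x)$, $x\in S$, vanishes. We may also assume that (2.1) holds throughout $S$.

Let $h=\delta^+\pi_n$. Apply the fact about means in §2 to $(w,h)/\psi$ and the finite measure $\psi\mu$ on $S$. It gives finitely many $x_l\in S$ and $t_l\ge0$ such that

$$\sum_lt_lw(x_l)=(s'-s)d_J,\qquad\sum_lt_lh(x_l)=\int h.$$

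The nonnegative solutions $(t_l)$ of the first equation form a bounded polyhedron, by the preceding paragraph. Choose a vertex $(t_l^*)$ at which $\sum t_lh(x_l)$ is largest. The vectors $w(x_l)$ with $t^*_l>0$ are linearly independent.

For each such $l$, take the move from $q(x_l)$ to $p(x_l)$ if $\delta(x_l)>0$, and the reverse move if $\delta(x_l)<0$. Give it the weight $t_l^*|\delta(x_l)|/(s'-s)$. This is a representation of the kind in (3.1), so

$$\int\pi_n\delta\le\int h\le\sum_lt^*_lh(x_l)\le(s'-s)\kappa_J(d).$$

This proves (3.7).

*Step 2. We have $m(1,\lambda)\le m(0,\lambda)+(1+\eta)A$.*

The function $g(\cdot,\lambda)$ is finite and concave on $[0,1]$, hence lower semicontinuous. If $s_l\to s$, any weak cluster point $\theta$ of $(\theta_{s_l})$ lies in $P(s)$ and satisfies $G(\theta)\ge\liminf g(s_l,\lambda)\ge g(s,\lambda)$. So $\theta=\theta_s$. It follows that

$$H(s)=m(s,\lambda)-\int_0^s\kappa(b(\varphi(t)),d)\,dt$$

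is continuous.

In the situation of Step 1, apply (3.6) to convex combinations of $\theta_s$ and $\theta_{s'}$. It shows that $J$ is binding at $b(\varphi(t))$ for $s\le t\le s'$. Hence (3.7) gives $H(s')\le H(s)$.

Suppose that $H(1)>H(0)$. For each level strictly between these two values, take the first $s$ at which $H$ reaches that level. This gives an infinite set on which $H$ is strictly increasing. Two of its points have the same set $J(\theta_s,s)$, a contradiction. Thus $H(1)\le H(0)$, and a change of variable completes the step.

*Step 3. There are $\alpha_n\in P(0)$ and $\beta_n\in P(1)$ with*

$$\int\gamma(\alpha_n+\beta_n)\ge\int\gamma,\qquad\int\pi_n\beta_n\le A':=(1+\eta)A. \tag{3.9}$$

The function $g(s,\cdot)$ is convex, and $-m(s,\lambda)$ is a subgradient at $\lambda$. Integrating Step 2 in $\lambda$ gives

$$g(1,0)-g(1,\lambda)\le g(0,0)-g(0,\lambda)+\lambda A'\qquad(\lambda\ge0).$$

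Since $0\in P(0)$ and $1\in P(1)$, we have $g(0,\lambda)\ge0$ and $g(1,0)\ge\int\gamma-\varepsilon\int\psi$. Let $\alpha_n$ maximize $\int\gamma\alpha$ on $P(0)$, and put $\xi_0=\int\gamma-\int\gamma\alpha_n$. Letting $\varepsilon\to0$, we obtain

$$\max_{\beta\in P(1)}\Big[\int\gamma\beta-\xi_0-\lambda\Big(\int\pi_n\beta-A'\Big)\Big]\ge0\qquad(\lambda\ge0). \tag{3.10}$$

The pairs $(\int\gamma\beta,\int\pi_n\beta)$, $\beta\in P(1)$, form a compact convex set. Suppose it misses the quadrant $\{(\xi,\zeta):\xi\ge\xi_0,\ \zeta\le A'\}$. Then there are $\lambda_0,\lambda_1\ge0$ such that $\lambda_0(\xi-\xi_0)-\lambda_1(\zeta-A')<0$ on the set. By compactness we may take $\lambda_0>0$, contrary to (3.10). This proves (3.9).

*Step 4.* Along a subsequence, $\alpha_n$ and $\beta_n$ converge weakly to some $\alpha,\beta\in\Theta$. From (3.5) and (3.9),

$$z+\int\alpha v\preceq b,\qquad z+\int\beta v\preceq b',\qquad\int\gamma(\alpha+\beta)\ge\int\gamma.$$

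Also $\int\pi_l\beta\le A$ for every $l$, so $\int\pi\beta\le A$.

By (L) there is a set $B$ with $\int_B(v,\gamma)=\int\alpha(v,\gamma)$. The function $\pi$ is integrable on each set $\{l-1\le\pi/\psi<l\}$. Applying (L) on each of them gives a set $B'$ with $\int_{B'}(v,\gamma,\pi)=\int\beta(v,\gamma,\pi)$. Let $\hat q$ equal $p$ on $B$ and $q$ elsewhere, and let $\hat p$ equal $p$ on $B'$ and $q$ elsewhere. Then (3.3) holds.

Finally, apply (3.3) to $q=q_{i-1}$ and any $p\in\Phi$ with $C(p)\preceq b_i$. Since $\hat p\in F_i$,

$$E(p)\le E(\hat p)+E(\hat q)-E(q_{i-1})\le E(q_i)+\varepsilon_i+V(b_{i-1})-E(q_{i-1}).$$

Induction gives (3.4), and the case $\varepsilon_i=0$ gives total optimality. ∎

**COROLLARY 3.2.** *Let $k=1$ and let $c(x,\cdot)$ be increasing for a.e. $x$. If $(q_i)$ is incrementally optimal without withdrawal for the budgets $b_i=C(q_i)$, then it is totally optimal.*

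*Proof.* Here $d=b_i-b_{i-1}\ge0$. A point $(a,\pi)\in M$ with $\pi>0$ has $a\le0$, so it cannot occur in (3.1). Hence $A(b_{i-1},b_i)=0$. ∎

This is [15, Theorem 3.1], in its ordinary and strong forms, with the interior hypothesis removed. In [15] only $e(\cdot,q)$ and $c(\cdot,q)$ are required to be measurable, not $q$ itself. The proof covers that case too: take $\eta=0$ and let $\pi$ be the indicator of $\{v\le0\}$. Then $w>0$ on $S$ in Step 1, so $h=0$.

*Example 3.3.* Let $X$ be divided into Borel sectors $X_1,\dots,X_N$ of positive measure. Let $Y(x)=[0,\infty)$, $\rho=(y-y')^+$, and $c(x,y)=ya^i$ on $X_i$, where each $a^i$ is nonzero and has nonnegative components. Then $\operatorname{ri}Z=\{\sum y_ia^i:\text{all }y_i>0\}$. Writing $w^-=\max(-w,0)$, we have

$$\kappa_J(d)=\sup\Big\{\sum_iw_i^-:\ \sum_iw_ia^i_J=d_J,\ \text{the }a^i_J\text{ with }w_i\ne0\text{ linearly independent}\Big\}<\infty. \tag{3.11}$$

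Stone's two-constraint counterexample has cost vectors $(4,2)$, $(1,2)$, $(1,\frac98)$, $(1,4)$ and budget increment $d=(4,2)$. With equality constraints, the sums in (3.11) are $0$, $\frac{20}{23}$, $\frac{20}{7}$ and $3$. The last comes from $d=7(1,2)-3(1,4)$. So a withdrawal of $3\tau$ restores total optimality after the increment $\tau d$, whatever $e$ may be.

For nested caps, take $I=\emptyset$, $N=k$ and $C_j(q)=\int_{X_1\cup\dots\cup X_j}q\,d\mu$. The nonzero coefficients in (3.11) are then successive differences of $d$ along $J$, starting from $d_0=0$. If the components of $b$ are positive and strictly increasing, the full index set is binding, and $\kappa(b,d)=\sum_j(d_{j-1}-d_j)^+$.

*Example 3.4.* Take $X=[0,1]$ with Lebesgue measure, $Y$ and $\rho$ as above, $c(x,y)=(y,xy)$, and two equality constraints. Given $d\ne0$, choose $s\in[0,1]$ with $d_2\ne sd_1$. Express $d$ in terms of $(1,s)$ and $(1,s')$ and let $s'\to s$ from one side. One coefficient tends to $-\infty$, so $\kappa(b,d)=\infty$.

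## 4. Necessity of the allowance

In this section and the next, $\mu$ is $\sigma$-finite. Any finitely many allocations may then be taken Borel after a Borel null set is deleted from $X$. We show that the rate $\kappa$ cannot be lowered. Lemma 4.1 ensures that the second stage of the counterexample has a maximizer.

**LEMMA 4.1.** *Let $\tilde c$ be a Borel vector function on $\Omega$, with functional $\tilde C$, and let $K$ be closed and convex. Suppose that the set $Q$ of allocations $r$ with $\tilde c(\cdot,r)$ integrable and $\tilde C(r)\in K$ is nonempty. Let $q,p$ be allocations along which $\tilde c$ is integrable. Let $\bar e$ be a real Borel function that is integrable along every allocation along which $\tilde c$ is. Then there is a real Borel $e\le\bar e$, equal to $\bar e$ precisely on the graphs of $q$ and $p$, such that $E$ attains a maximum over the $r\in Q$ with $e(\cdot,r)$ integrable.*

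*Proof.* Fix $r_1\in Q$. Let $L$ be the span of the vectors $\int_B[\tilde c(\cdot,r)-\tilde c(\cdot,r_1)]\,d\mu$, where $r\in Q$ and $B$ is measurable. Choose pairs $(r_i,B_i)$, $2\le i\le m$, that give a basis of $L$. Put $\bar z=m^{-1}\sum_{i=1}^m\tilde C(r_i)$, a point of $K$.

Let $\Sigma$ be the set of allocations that agree at each $x$ with one of $q,p,r_1,\dots,r_m$. For $|t_i|\le m^{-2}$, apply (L) with weight $m^{-1}+t_i1_{B_i}$ on $r_i$ for $i\ge2$ and the remaining weight on $r_1$. This shows that, for some $\delta>0$,

$$\bar z+u\in\tilde C(\Sigma)\quad\text{whenever }u\in L\text{ and }|u|\le\delta. \tag{4.1}$$

Let $\chi$ be a positive integrable Borel function on $X$. Put $e=\bar e$ on the graphs of $q$ and $p$, and $e=\bar e-\chi$ on the remaining parts of the graphs of the $r_i$. By (L), $(\tilde C,E)(\Sigma)$ is compact and convex. Let $E^*$ be the maximum of $E$ on $\Sigma\cap Q$, and let $D=\max_\Sigma E-\min_\Sigma E$. On the rest of $\Omega$ put

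$$e(x,y)=\min\big\{\bar e(x,y)-1,\ \ e(x,r_1(x))-(D/\delta)\,|\tilde c(x,y)-\tilde c(x,r_1(x))|\big\}.$$

Take $r\in Q$ with $e(\cdot,r)$ integrable. Form $r'\in\Sigma$ by replacing $r$ with $r_1$ wherever $r$ lies on none of the above graphs. Then $\Delta=\tilde C(r)-\tilde C(r')\in L$ and $E(r)\le E(r')-D|\Delta|/\delta$. If $\Delta=0$, this gives $E(r)\le E^*$.

Otherwise use (4.1) to choose $h\in\Sigma$ with $\tilde C(h)=\bar z+\delta\Delta/|\Delta|$, and put $t=|\Delta|/(|\Delta|+\delta)$. Then

$$(1-t)\tilde C(r')+t\tilde C(h)=(1-t)\tilde C(r)+t\bar z\in K.$$

By convexity, $E^*\ge(1-t)E(r')+tE(h)\ge E(r')-tD\ge E(r)$. ∎

Call $d$ *admissible* if there are allocations $q^0\le p^0$ with integrable cost and a number $\alpha_0>0$ such that $\alpha_0[C(p^0)-C(q^0)]\preceq d$. If $I=\emptyset$, every $d\ge0$ is admissible. If all constraints are equalities, a step in the direction $d$ without withdrawal can exist only when $d$ is admissible.

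**THEOREM 4.2.** *Let $\mu$ be $\sigma$-finite, $b$ regular, $d$ admissible, and $0\le\kappa'<\kappa(b,d)$. For every sufficiently small $\tau>0$ there are a real Borel $e$ and a pair $(q_1,q_2)$ that is incrementally optimal for the budgets $b,\ b+\tau d$ and the allowance $\kappa'\tau$, but is not totally optimal.*

*Proof.* Choose $z\in\operatorname{ri}Z$ with $z\preceq b$ such that $J=\{j:z_j=b_j\}$ satisfies $\kappa_J(d)>\kappa'$. Take $(a^i,\pi_i)\in M$ and $w_i>0$, $1\le i\le n$, as in (3.1), with $\sum w_i\pi_i>\kappa'$. Add points $(a^i,\pi_i)\in M$, $n<i\le m$, so that $a^1_J,\dots,a^m_J$ is a basis of $W=\operatorname{span}\{a_J:(a,\pi)\in M\}$.

Let $\varepsilon>0$. By the Jankov–von Neumann theorem, a Borel relation has a measurable selection over its projection [10, Theorems 18.1 and 21.10]. So there are sets $U_i$ of finite positive measure and allocations $q^i,p^i$, both equal to $q^0$ off $U_i$, such that on $U_i$ the move from $q^i(x)$ to $p^i(x)$ is within $\varepsilon$ of $(a^i,\pi_i)$. Shrinking $U_i$, we may assume that $c(\cdot,q^i)$, $c(\cdot,p^i)$ and $\rho(\cdot,p^i,q^i)$ are bounded there.

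The vector $\bar a^i=[C(p^i)-C(q^i)]/\mu(U_i)$ is within $\varepsilon$ of $a^i$, and $\bar a^i_J\in W$ by (2.1). For small $\varepsilon$ we therefore have $d_J=\sum_{i=1}^m\bar w_i\bar a^i_J$, where $\bar w_i>0$ for $i\le n$ and $\sum_{i\le n}\bar w_i(\pi_i-\varepsilon)>\kappa'$. For each $i>n$ with $\bar w_i<0$, interchange $q^i$ and $p^i$ and reverse the signs of $a^i$, $\bar a^i$ and $\bar w_i$.

Let $u\in W$ satisfy $u\cdot a^i_J=1$ for $1\le i\le m$. The sign changes allow only finitely many such $u$, so we may assume $\varepsilon|u|<1$. With $\alpha_i=\bar w_i/\mu(U_i)\ge0$, we have

$$\sum_{i=1}^m\alpha_i[C_J(p^i)-C_J(q^i)]=d_J,\qquad\sum_{i=1}^m\alpha_iR(q^i,p^i)>\kappa',$$

and $u\cdot[c_J(\cdot,p^i)-c_J(\cdot,q^i)]>0$ on $U_i$.

Since $z\in\operatorname{ri}Z$, there are $\zeta\in(0,1/(m+1))$ and an allocation $q^*$ such that

$$z=\zeta\sum_{i=0}^mC(q^i)+[1-(m+1)\zeta]\,C(q^*).$$

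Let $\tau\alpha_i\le\zeta$ for $0\le i\le m$. By (L), partition $X$ into sets $B_i$, $B_i'$ ($0\le i\le m$) and $B^*$ that carry the fractions $\tau\alpha_i$, $\zeta-\tau\alpha_i$ and $1-(m+1)\zeta$ of all the integrals $C(q^l)$, $C(p^l)$, $R(q^l,p^l)$ and $C(q^*)$.

Let $q$ equal $q^i$ on $B_i\cup B_i'$ and $q^*$ on $B^*$. Let $p$ equal $p^i$ on $B_i$ for $1\le i\le m$ and $q$ elsewhere. Then

$$C(q)=z,\qquad C_J(p)=b_J+\tau d_J,\qquad R(q,p)>\kappa'\tau, \tag{4.2}$$

$$u\cdot[c_J(x,p(x))-c_J(x,q(x))]>0\quad\text{wherever }p(x)\ne q(x). \tag{4.3}$$

The constraints outside $J$ are slack at $z$, and $C(p)=z+O(\tau)$. So $C(p)\preceq b+\tau d$ for small $\tau$. The allocation $r$ that equals $p^0$ on $B_0$ and $q$ elsewhere satisfies $R(q,r)=0$ and $C(r)\preceq b+\tau d$.

Choose $\lambda^1,\lambda^2\in\mathbb R^J$ with positive components and $\lambda^1-\lambda^2=u$. Define

$$\bar e(x,y)=\min_{l=1,2}\ \lambda^l\cdot[c_J(x,y)-c_J(x,q(x))].$$

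Apply Lemma 4.1 with $\tilde c(x,y)=(c(x,y),\rho(x,q(x),y))$ and $K=\{(z',t):z'\preceq b+\tau d,\ t\le\kappa'\tau\}$. The set $Q$ contains $r$. We obtain a function $e$ and a maximizer $q_2$.

If $h\in\Phi$ and $C(h)\preceq b$, then $E(h)\le\lambda^1\cdot[C_J(h)-b_J]\le0=E(q)$. Thus $(q_1,q_2)$, with $q_1=q$, is incrementally optimal.

If $h\in\Phi$ and $C(h)\preceq b+\tau d$, then (4.2) and (4.3) give

$$E(h)\le\lambda^2\cdot[C_J(h)-b_J]\le\tau\lambda^2\cdot d_J=E(p).$$

Equality requires $h(x)\in\{q(x),p(x)\}$ a.e. and $C_J(h)=C_J(p)$. By (4.3) this forces $h=p$. So $p$ is the only optimal allocation for $b+\tau d$. Since $R(q,q_2)\le\kappa'\tau<R(q,p)$, the allocation $q_2$ is not optimal. ∎

The function $e$ just constructed is artificial. In the sector model it can be replaced by Koopman's law.

**THEOREM 4.3.** *In the model of Example 3.3, under the hypotheses of Theorem 4.2, one may take $e(x,y)=f(x)[1-\exp(-y)]$, where $f$ is a probability density independent of $\tau$. If all constraints are equalities, $f$ may be taken positive.*

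*Proof.* Choose $z$ and $J$ as before, and write $z=\sum y_ia^i$ with all $y_i>0$. Let $\lambda=(1,\dots,1)\in\mathbb R^J$, $\ell_i=\lambda\cdot a^i_J$, $T=\{i:\ell_i>0\}$, and $W=\operatorname{span}\{a^i_J\}$. By (3.11), some $B\subset T$ indexes a basis of $W$ such that $d_J=\sum_{i\in B}w_ia^i_J$ and $\sum_{i\in B}w_i^->\kappa'$.

For small $\delta>0$, choose Borel sets $S_i\subset X_i$ of finite positive measure $m_i$, where $m_i=\delta\ell_i$ for $i\in B$ and $m_i=\delta^2\ell_i$ for $i\in T\setminus B$. On $S_i$ put $q=y_i/m_i$ and $f=\ell_i\exp(y_i/m_i)$. On $X_i\setminus S_i$ put $q=0$ and $f=\ell_i\chi$, where $\chi$ is Borel and integrable and $0<\chi\le\frac12$. Normalizing $f$ will not change any maximizer. If all constraints are equalities, then every $\ell_i$ is positive, and so is $f$.

For $\lambda'\in\lambda+W$ near $\lambda$, let $p=q+\log(\ell_i/(\lambda'\cdot a^i_J))$ on $S_i$ for $i\in T$, and $p=q$ elsewhere. Then $p(x)$ maximizes $e(x,y)-\lambda'\cdot c_J(x,y)$ over $y\ge0$, uniquely on the sectors indexed by $T$. The case $\lambda'=\lambda$ shows that $q$ is optimal for $b$.

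The derivative of $\lambda'\mapsto C_J(p)$ at $\lambda$ is $-H$, where

$$H=\sum_{i\in T}\frac{m_i}{\ell_i}\,a^i_J(a^i_J)^{\mathsf T}$$

is invertible on $W$. By the inverse function theorem, for small $\tau$ there is $\lambda'=\lambda-\tau H^{-1}d_J+o(\tau)$ with $C_J(p)=b_J+\tau d_J$. The other constraints remain slack, and $\lambda'$ has positive components. Hence $p$ is optimal for $b+\tau d$, and every optimal allocation agrees with $p$ on the sectors indexed by $T$.

For $i\in B$,

$$\int_{S_i}(p-q)\,d\mu=\tau\,a^i_J\cdot(H/\delta)^{-1}d_J+o(\tau).$$

As $\delta\to0$, $H/\delta$ tends to $\sum_{i\in B}a^i_J(a^i_J)^{\mathsf T}$, so the coefficient of $\tau$ tends to $w_i$. Fix $\delta$ small. Then, for all small $\tau$, every allocation $h$ optimal for $b+\tau d$ has $R(q,h)>\kappa'\tau$.

It remains to show that $E$ attains its maximum on $F_2$ when $q_1=q$. This set is convex and bounded in $L^1$, and it contains $q+\tau\alpha_0(p^0-q^0)$. Take a maximizing sequence whose total effort in each sector converges. By Komlós's theorem [11], a bounded sequence in $L^1$ has a subsequence whose arithmetic means converge a.e. By concavity these means are again maximizing. Dominated convergence applies to $E$ and to $R(q,\cdot)$.

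By Fatou's lemma, the sector totals of the limit function do not exceed the limiting totals. Add effort to remove any deficit. This neither lowers $E$ nor raises $R(q,\cdot)$, so it produces a maximizer. ∎

With the costs of Stone's counterexample and equality constraints, it follows that the rate $3$ in Example 3.3 cannot be lowered at any interior budget, even if every $e(x,\cdot)$ is required to be strictly concave.

## 5. Incremental optimization without withdrawal

Now let $\rho$ be the indicator of $y'<y$. Put $\Gamma=\{a:(a,0)\in M\}$, the essential set of cost increments $c(x,y')-c(x,y)$ with $y\le y'$. For $a\ne0$, we have $(a,1)\in M$ exactly when $-a\in\Gamma$. Therefore $\kappa_J(d)=0$ if and only if the pair $(\Gamma_J,d_J)$ has the following property, which we state for any set $D\subset\mathbb R^n$ and vector $d\in\mathbb R^n$.

**(P)** *Whenever $d=\sum w_ia^i$ with linearly independent $a^i\in D$, all $w_i$ are nonnegative.*

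A *series-parallel network* is either a single arc from a source to a sink, or is built from two such networks. One may identify the sink of the first with the source of the second, or identify the two sources and the two sinks. By induction, such a network is acyclic, each arc lies on a directed source-sink path, and every simple source-sink path of the underlying undirected graph is directed.

Call the pair $(D,d)$ *series-parallel* if $d=0$, or if there are such a network and a subspace $L\subset\mathbb R^n$ with these properties:

(i) The vertices are affinely independent points of $\mathbb R^n$, the source is $0$, and the sink is $d$.

(ii) $L$ meets the span of the vertices only in $0$.

(iii) Each $a\in D\setminus L$ is a positive multiple of the vector from the tail to the head of some arc.

We use a theorem of Gurvich, proved also in [9]. Let $\mathcal S$ be a nonempty family of nonempty subsets of a finite set, none containing another. Call a minimal set meeting every member of $\mathcal S$ a *cut*. If every member meets every cut in exactly one element, then the monotone Boolean function with minterms $\mathcal S$ is read-once. Equivalently, $\mathcal S$ is the family of source-sink paths of a series-parallel network with arc set $\bigcup\mathcal S$.

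For the finite case of the next lemma, compare [2]. We include a proof because $D$ may be infinite.

**LEMMA 5.1.** *The pair $(D,d)$ has property (P) if and only if it is series-parallel.*

*Proof.* Assume $d\ne0$. Suppose the pair is series-parallel, and take a representation as in (P) with no zero coefficient. By (ii) it uses no vector of $L$. The arcs it uses form a forest. By (i), the coefficients, after positive rescaling, form a unit flow from source to sink. On a forest such a flow follows a simple path, and this path is directed. So the coefficients are positive.

Conversely, assume (P) and put $W=\operatorname{span}D$. If $d\notin W$, take a single arc and $L=W$. Otherwise we may assume that $D$ consists of unit vectors. Let $\mathcal S$ be the family of minimal subsets of $D$ whose span contains $d$, and put $D_0=\bigcup\mathcal S$. Each member of $\mathcal S$ is independent and represents $d$ with positive coefficients.

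Suppose first that $D$ is finite. If $T$ is a cut, then $D\setminus T$ is maximal among subsets whose span omits $d$. Its span is therefore a hyperplane $H_T$ of $W$ containing no element of $T$. Let $u_T$ be the linear functional on $W$ with kernel $H_T$ and $u_T(d)=1$. For $a\in T$, apply (P) to $a$ together with a basis of $H_T$ drawn from $D$. The coefficient of $a$ is $1/u_T(a)$, so $u_T(a)>0$.

Let $S\in\mathcal S$. Extend $S$ to a basis of $W$ by elements of $D\setminus T$, and let $u_a$ denote the coordinate functionals. Suppose $a\in S$, $g\in D$ and $u_a(g)\ne0$. Exchanging $a$ for $g$ gives a basis in which the coefficient of $g$ in $d$ is $u_a(d)/u_a(g)$. By (P), it follows that $u_a\ge0$ on $D$ for $a\in S$. Now

$$u_T=\sum_{a\in S\cap T}u_T(a)\,u_a$$

vanishes on $D\setminus T$. Hence each $u_a$ in this sum vanishes on the hyperplane $H_T$. These functionals are independent, so $|S\cap T|=1$.

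Gurvich's theorem now gives a series-parallel network with arc set $D_0$. Each $a\in D_0$ lies in some cut $T$: if $a\in S$, take a cut inside $(D\setminus S)\cup\{a\}$. The coefficient of $a$ in every member of $\mathcal S$ containing it is then $w_a=1/u_T(a)$. Thus $\sum w_aa=d$ along every source-sink path. The sum along a directed path from the source to a vertex $\xi$ therefore depends only on $\xi$. Call it $\phi(\xi)$. Then $w_aa=\phi(\text{head of }a)-\phi(\text{tail of }a)$.

Order the vertices $\xi_0,\dots,\xi_r$ so that every arc goes forward. For $1\le l\le r$, the set $T_l$ of arcs leaving $\{\xi_0,\dots,\xi_{l-1}\}$ meets each source-sink path exactly once, and so is a cut. The number $u_{T_l}(\phi(\xi_j))$ is $1$ for $j\ge l$ and $0$ for $j<l$. Also $u_{T_l}$ vanishes on $L=\operatorname{span}(D\setminus D_0)$. Hence $\phi(\xi_1),\dots,\phi(\xi_r)$ are independent modulo $L$, which gives (i)–(iii).

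Distinct unit vectors cannot join the same two vertices, so $|D_0|\le n(n+1)/2$. If $D$ is infinite, this bound, applied to its finite subsets, shows that $D_0$ is finite. Apply the finite case to $D_0$ together with a finite spanning subset of $D\setminus D_0$. ∎

**THEOREM 5.2.** *Let $\mu$ be $\sigma$-finite, let $d$ be admissible, and let $b+td$ be regular for all $t$ in an open interval $U$. The following are equivalent.*

(a) *For every real Borel $e$ and all $t_1\le t_2\le\cdots$ in $U$, every sequence that is incrementally optimal without withdrawal for the budgets $b+t_id$ is totally optimal.*

(b) *The pair $(\Gamma_J,d_J)$ is series-parallel whenever $J$ is binding at $b+td$ for some $t\in U$.*

*Proof.* By Lemma 5.1, (b) says that $\kappa(b+td,d)=0$ on $U$. Theorem 3.1 then gives (a). If (b) fails, Theorem 4.2 with $\kappa'=0$ contradicts (a). ∎

For equality constraints with unrestricted budgets, the condition is much more rigid.

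**COROLLARY 5.3.** *Let $\mu$ be $\sigma$-finite and let all constraints be equalities. Incremental optimality without withdrawal implies total optimality for every real Borel $e$ and all budgets if and only if $\Gamma$ lies in a union of linearly independent rays. For $k=1$, this means that $c(x,\cdot)$ is increasing for a.e. $x$ or decreasing for a.e. $x$.*

*Proof.* If $\Gamma$ lies in such rays, then $C(q_i)-C(q_{i-1})$ lies in the cone they generate. So (P) holds, and Theorem 3.1 applies.

Conversely, assume the implication. Apply Theorem 4.2 at any $b\in\operatorname{ri}Z$. It shows that every vector $C(p)-C(q)$ with $q\le p$ lies in the cone generated by any basis of $\operatorname{span}\Gamma$ drawn from $\Gamma$. By the selection argument in that proof, positive multiples of these vectors approximate each point of $\Gamma$. Thus every such cone contains $\Gamma$. All these bases therefore generate the same cone and consist of the same rays. Each nonzero point of $\Gamma$ belongs to one of the bases, which proves the assertion. ∎

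*Example 5.4.* Along a prescribed direction, Stone's conclusion can hold for heavily overlapping constraints. Let the sectors $X_1,\dots,X_N$ be the vertices of an arbitrary simple graph. Let $G_i(q)=\int_{X_i}g(x,q(x))\,\mu(dx)$, where $g$ is real, Borel and increasing in $y$. For each edge $\{i,j\}$ impose

$$G_i(q)+G_j(q)\le b_{ij}+t.$$

Then $\Gamma$ lies in the rays through the incidence vectors of the vertices. For a set $J$ of edges, a representation as in (P) gives numbers $w_i$ with $w_i+w_j=1$ on each edge of $J$.

On a component of $J$ containing an odd cycle, every $w_i$ equals $\frac12$. On a bipartite component, $w_i$ equals some $s$ on one side and $1-s$ on the other. The incidence vectors of that component are dependent, so one of these two values is zero. Isolated vertices have zero incidence vector and do not occur. Thus (P) holds for every $J$. By Theorem 3.1, as $t$ increases, every sequence that is incrementally optimal without withdrawal is totally optimal, for every graph and every Borel $e$.

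The analogous statement for triples is false. In the model of Example 3.3, place seven sectors in a row and cap the effort in each three consecutive sectors by $t>0$. The sector totals $t(\frac12,\frac16,\frac13,\frac13,\frac13,\frac16,\frac12)$ show that $J=\{1,3,5\}$ is binding. The cost vectors of sectors $3$, $4$ and $5$ give

$$d_J=(1,1,1)=(1,1,0)-(0,1,0)+(0,1,1).$$

So $\kappa\ge1$, and by Theorem 4.3 total optimality fails for some problem of the form (1.1).
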